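# Information bounds for samplers with black-box proposals

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Metropolis–Hastings sampler draws proposals, computes their Hastings ratios and discards those it rejects. How much better could any algorithm do with the same ingredients? We treat finitely many proposal kernels as black boxes with known, positive and finite Hastings ratios. An algorithm receives one draw from the target and may call the proposals wherever it likes. We determine the minimal asymptotic variance of regular estimators of an expectation, over all such algorithms, and construct one adaptive algorithm that attains it. Attainment needs a spectral gap, a moment of order greater than two and, for several proposals, an invertibility condition. For the output of a Hastings sampler with one proposal and a spectral gap, rejected proposals included, the bound is the sum of the autocovariances of Barker's chain at positive lags, whatever the acceptance rule. For one proposal we also give a finite-sample result that needs no ergodicity. Every algorithm is matched, up to universal constants in a two-point minimax sense, by a single Barker chain with a reweighted target.

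## 1 Introduction

Many Markov chain Monte Carlo methods are assembled from two operations: drawing from a proposal kernel and evaluating a ratio of densities. The Metropolis–Hastings sampler is the simplest assembly. Tempering, umbrella sampling, splitting, multiple-try methods and the recycling of rejected proposals were all introduced to get more out of these operations. We ask how much there is to get.

Known optimality results compare the members of a given family. Peskun (1973) and Tierney (1998) show that the Metropolis acceptance rule minimizes the variance of the empirical estimator. Madras and Piccioni (1999) compare simulated tempering with the umbrella sampling of Torrie and Valleau (1977). Chak et al. (2023) optimize the umbrella for Langevin diffusions, Webber, Aristoff and Simpson (2020) find the optimal variance of weighted ensemble splitting, and Pozza and Zanella (2024) limit the gain in spectral gap from multiple proposals. Estimators that use rejected proposals are studied by Casella and Robert (1996), Frenkel (2004), Hammer and Tjelmeland (2008) and Delmas and Jourdain (2009). We know of no earlier lower bound that covers all such estimators for a general proposal, or all samplers.

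A route to such bounds was opened by Greenwood, McKeague and Wefelmeyer (1998). They regard the target π of a Gibbs sampler as an unknown parameter and calculate the information bound for an expectation πf under deterministic and random sweep. They keep the sampler fixed, and for more than two components they do not construct an estimator that attains the bound in general. Here we take their viewpoint to general proposals, optimize over the sampler as well as the estimator, and attain the result.

For Hastings samplers one cannot pretend that nothing is known about π, since the sampler computes the Hastings ratio. We therefore take this ratio as known, and the target and the proposals as otherwise unknown. The idea of a known density with respect to an unknown base measure is due to Kong et al. (2003). In our model the proposal densities are unknown too. The bounds thus apply to *generic* methods, those that remain valid for all proposals with the given ratios.

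Our conclusions, for Hastings ratios that are positive and finite, are these.

- There is one variance bound for all samplers, however adaptive. It is the square of a norm of Kantorovich type.
- A single reversible chain with an estimated reweighting and an estimated control variate attains this bound. Here we assume a spectral gap, a moment of f of order greater than two and, for several proposals, condition (C) of Section 4.

For one proposal we can say more.

- Under a spectral gap, all acceptance rules yield the same information. If the Metropolis empirical estimator has asymptotic variance $\sigma^2$ and f has variance $\sigma_f^2$, then no regular use of the rejected proposals can go below $(\sigma^2-\sigma_f^2)/2$.
- At each sample size, every sampler is matched by one reweighted Barker chain started from π, for all integrable f at once. The comparison is in a two-point minimax sense, up to universal constants, and needs no ergodicity. The reweighting depends on the sampler and on the target.
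- For a coordinate of a standard normal target of high dimension, optimally scaled random walk Metropolis with the empirical estimator has about 69% efficiency among all samplers that use its proposal as a black box.

Section 2 sets up the model. Hastings samplers are treated in Section 3 and arbitrary samplers in Section 4. Section 5 relates the results to the Gibbs sampler and describes their limits. Section 6 contains the normal example, and Section 7 the proofs.

## 2 Preliminaries

**The model.** Let E be a standard Borel space. For $j=1,\dots,k$ fix a measurable $r_j:E^2\to(0,\infty)$ with $r_j(y,x)=1/r_j(x,y)$. The model Θ consists of all $\theta=(\pi,q_1,\dots,q_k)$, with π a distribution and the $q_j$ transition kernels, such that

$$\pi(dy)q_j(y,dx)=r_j(x,y)\,\pi(dx)q_j(x,dy),\qquad j=1,\dots,k.\tag{2.1}$$

For example, if $r_j(x,y)=w(y)/w(x)$, then $\pi\propto w\mu$, where μ is an unknown measure for which the $q_j$ are reversible.

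A *move* is a triple $(j,x,y)$. Give moves the law $\nu=k^{-1}\pi(dx)q_j(x,dy)$. A function of moves is *symmetric* if it is invariant under exchange of x and y. A function h on E is identified with the function $h(x)$ of moves, and $\nabla h=h(y)-h(x)$. Norms and inner products are those of $L_2(\nu)$. For a Markov operator, $\|\cdot\|_0$ is its $L_2$ norm on centered functions under its stationary law. We write $\bar f=f-\pi f$.

**Two projections.** Let $b=r_j/(1+r_j)$ be the acceptance probability of Barker (1965). Condition (2.1) says that the measure $b\nu$ is symmetric. Set

$$S\phi=(1-b)\,\phi(j,x,y)+b\,\phi(j,y,x),\qquad R\phi(j,x)=\int q_j(x,dy)\,\phi(j,x,y).$$

The function $S\phi$ is symmetric, and $\nu(s\,S\phi)=\nu(s\phi)$ for bounded symmetric s. So S is the conditional expectation given the symmetric σ-field, and R is the conditional expectation given $(j,x)$. The operator S is known and R is not. The conditional variance is

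$$\Gamma s=R\big((s-Rs)^2\big).$$

Barker's chain, with j chosen uniformly, has transition operator $Ph=k^{-1}\sum_j RSh(j,\cdot)$. It satisfies

$$\langle h,Ph\rangle=\|Sh\|^2,\qquad \langle h,(I-P)h\rangle=\|h-Sh\|^2=\tfrac12\nu\big(b(\nabla h)^2\big).\tag{2.2}$$

Its spectral gap is $\gamma=1-\|P\|_0$.

**Samplers.** A *sampler* of length n receives $X^0\sim\pi$. At each time $i=1,\dots,n$ it chooses an index $J^i$ and a point $Z^i$, and receives $Y^i\sim q_{J^i}(Z^i,\cdot)$. The choice is an arbitrary measurable, randomized function of the past. It may depend on n, f and the $r_j$, but not on θ. An estimator $T_n$ is a function of the entire record. We write $W^i=(J^i,Z^i,Y^i)$.

**Local alternatives.** Let H be the closed space of symmetric $s\in L_2(\nu)$ for which $Rs(j,x)$ does not depend on j, almost surely. For $k=1$ the last condition is void. Bounded members of H are called *directions*. For a direction with $\sup|s|<1$, define $\theta_s$ by

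$$\pi_s(dx)=\pi(dx)\frac{1+Rs}{1+\nu s},\qquad q_{j,s}(x,dy)=q_j(x,dy)\frac{1+s}{1+Rs}.$$

Its law of moves is $\nu(1+s)/(1+\nu s)$. Hence $\theta_s\in\Theta$, and

$$\pi_sf-\pi f=\nu(\bar fs)/(1+\nu s).\tag{2.3}$$

A sampler may visit null sets, so versions matter. By (2.1), if $\pi(A)=0$ then $q_j(x,A)=0$ for almost all x. By iteration, each null set is contained in a null set A such that $q_j(x,A)=0$ for all j and all $x\notin A$. Setting $s=0$ whenever x or y lies in A preserves symmetry. It leaves Rs and Γs unchanged off A and makes them vanish on A. We call this *clearing* s on the null set.

An estimator is *regular* at θ with limit L if $n^{1/2}(T_n-\pi_{s/\sqrt n}f)\Rightarrow L$ under $\theta_{s/\sqrt n}$ for every direction s. We call V a *variance bound* for a sequence of samplers if the limit of every regular estimator has $N(0,V)$ as a convolution factor, and every estimator, regular or not, satisfies

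$$\sup_s\ \liminf_n\ \sup_{|t|\le1}\ n\,E_{\theta_{ts/\sqrt n}}\big(T_n-\pi_{ts/\sqrt n}f\big)^2\ge V.$$

For $V=\infty$ the first requirement means that no estimator is regular.

**Lemma 1.** *Let $f\in L_1(\pi)$, let s be a direction, and let $\iota>0$. Suppose that $n^{-1}\sum_i\Gamma s(J^i,Z^i)\to\iota$ in probability under θ, or that $\Gamma s\le\iota$ everywhere. Then $\nu(\bar fs)^2/\iota$ is a variance bound. A supremum of variance bounds is a variance bound.*

## 3 Hastings samplers

In this section $k=1$, and we omit j. An *acceptance rule* is a measurable $\alpha:E^2\to[0,1]$ with $\alpha(x,y)=r(x,y)\alpha(y,x)$. The Hastings sampler takes $Z^i=X^{i-1}$. It sets $X^i=Y^i$ with probability $\alpha(X^{i-1},Y^i)$, and $X^i=X^{i-1}$ otherwise. Its transition operator M satisfies $\langle h,(I-M)h\rangle=\frac12\nu(\alpha(\nabla h)^2)$. The largest rule is the Metropolis rule $\min(1,r)$, which lies between b and 2b. In particular, $\|M\|_0<1$ for some rule implies $\gamma>0$.

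**Theorem 1.** *For $\gamma>0$ and $f\in L_2(\pi)$, put*

$$B=\sum_{t=1}^\infty\langle\bar f,P^t\bar f\rangle.$$

*(a) B is a variance bound for every sampler with $n^{-1}\sum_ih(Z^i)\to\pi h$ in probability for all bounded h. This includes every ergodic Hastings sampler.*

*(b) For each acceptance rule and each f there is an estimator, not depending on θ, that is regular with limit $N(0,B)$ at every θ for which $\|M\|_0<1$ and $\pi|f|^p<\infty$ for some $p>2$.*

Barker's kernel thus governs the information even if the chain is run with another rule. The estimator in (b) imitates

$$\frac1n\sum_{i=1}^n\Big\{f(X^{i-1})+b(X^{i-1},Y^i)\big(g(Y^i)-g(X^{i-1})\big)\Big\},\qquad g=(I-P)^{-1}\bar f.\tag{3.1}$$

Control variates of this form appear in Hammer and Tjelmeland (2008). For Barker's rule on a finite space, Delmas and Jourdain (2009) obtain the variance B as the minimum over a class of control variates. The weight b also appears in Bennett's (1976) optimal estimator of a ratio of normalizing constants.

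We compare B with the empirical estimator $E_nf=n^{-1}\sum_if(X^i)$, and with the *recycled average* $n^{-1}\sum_iSf(W^i)$, which needs no tuning.

**Lemma 2.** *Let $\alpha\ge b$ and $s\in H$. Without any assumption on γ,*

$$E\Big(\sum_{i=1}^n(s-SRs)(W^i)\Big)^2\le2n\,\nu\Gamma s.$$

**Proposition 1.** *Let $\gamma>0$ and $f\in L_2(\pi)$. The asymptotic variance of $E_nf$ equals $2B+\sigma_f^2$ under Barker's rule, and lies between B and $2B+\sigma_f^2$ under the Metropolis rule. Under every rule $\alpha\ge b$, the recycled average has variance at most $2B/n$ for all n.*

The comparison between the two empirical variances is due to Peskun (1973) and to Łatuszyński and Roberts (2013). Theorem 1 identifies its lower end as the information bound.

## 4 Arbitrary samplers

A general sampler can place its calls where they are most informative. Define

$$B_*=\sup\big\{\nu(\bar fs)^2:\ s\text{ a direction with }\Gamma s\le1\text{ everywhere}\big\}.\tag{4.1}$$

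The constraint is a Lipschitz condition in the geometry of the proposals. We first describe the samplers and estimators that attain (4.1).

**Weighted samplers.** A *weight* is a positive function $u(j,x)$ with $\nu u<\infty$. It is *moderate* if it is bounded away from zero and infinity. In state x, the *weighted sampler* chooses j with probability proportional to $u(j,x)$, draws y from $q_j(x,\cdot)$, and moves to y with probability $b^u=b\,u(j,y)/Su$. Since

$$u(j,x)\,b^u=b\,\frac{u(j,x)u(j,y)}{Su}$$

is b times a symmetric function, the chain is reversible. Its moves have stationary law $\nu^u=u\nu/\nu u$. It is a Barker chain for $\nu^u$, so its transition operator $P^u$ is positive, as in (2.2). If $1\le u\le K$, the symmetric factor above is at least 1. Comparing Dirichlet forms and variances then gives

$$\|P^u\|_0\le1-\gamma/K.\tag{4.2}$$

**Controls.** A *control* is a function

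$$a=c-Sc+d(j,x)-k^{-1}\textstyle\sum_id(i,x),\tag{4.3}$$

where $c(j,x,y)$ and $d(j,x)$ are bounded. Controls have mean zero under ν for every θ, and their orthogonal complement in $L_2(\nu)$ is H. With the weighted sampler we use the estimator

$$T_n(u,a)=\sum_i\frac{f+a}{u}(W^i)\Big/\sum_i\frac1u(W^i).\tag{4.4}$$

For moderate u put

$$B(u)=\sup_{s\in H}\big\{2\nu(\bar fs)-\nu^u\Gamma s\big\}.$$

**Lemma 3.** *Let $\gamma>0$. Then $\nu\Gamma s\ge\gamma\|s\|^2$ for centered $s\in H$. If $f\in L_2(\pi)$ and u is moderate, there is an a in the $L_2(\nu)$-closure of the controls such that $\psi=(\bar f+a)/u$ satisfies $R\psi=0$ and $(\nu u)^2\nu^u(\psi^2)=B(u)$.*

For several proposals we need one more assumption.

**(C)** *Either $k=1$, or each $I+q_j$ has a bounded inverse on the bounded measurable functions.*

For Gibbs and independence proposals $q_j^2=q_j$, and the inverse is $I-q_j/2$. Consider next a random walk proposal that moves some or all coordinates of $\mathbf R^d$ by an increment with a density. The characteristic function of the increment never equals −1, so the inverse exists by Wiener's lemma.

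Our main result follows.

**Theorem 2.**

*(a) For every $\theta\in\Theta$ and $f\in L_1(\pi)$, $B_*$ is a variance bound for every sequence of samplers.*

*(b) If $\gamma>0$, condition (C) holds and $f\in L_2(\pi)$, then $B_*=\inf B(u)$, the infimum being over moderate weights.*

*(c) For each f there are a sampler and an estimator, not depending on θ, such that the estimator is regular with limit $N(0,B_*)$ at every θ for which $\gamma>0$, condition (C) holds and $\pi|f|^p<\infty$ for some $p>2$. After $o(n)$ pilot calls the sampler is a single weighted sampler. It calls the proposals only at states it has already reached.*

Part (b) is a duality in the spirit of Elfving's (1952) theorem on optimal design.

Theorem 2 is asymptotic, and an elaborate sampler might still be far better at a given run length, or in the absence of a spectral gap. For one proposal we can exclude this. The tool is the following lemma, which turns the error of an average into a direction that is hard to detect.

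**Lemma 4.** *Let $k=1$, and consider a Hastings sampler with $\alpha\ge b$. For every symmetric $\phi\in L_1(\nu)$ there is a direction s with*

$$|s|\le1,\qquad\nu\Gamma s\le2/n,\qquad E\Big|\frac1n\sum_{i=1}^n\phi(W^i)\Big|=\nu(\phi s).$$

Given a sampler of length n and $\theta\in\Theta$, let ρ be the average of the laws of $Z^1,\dots,Z^n$ under θ. Let u be one plus the π-density of the absolutely continuous part of ρ. Run the weighted sampler for this u, again with n calls and started from the target, and set

$$U_nf=\sum_i\frac{Sf}{Su}(W^i)\Big/\sum_i\frac1{Su}(W^i).$$

The weight does not depend on f.

**Theorem 3.** *Let $k=1$. Take any $\theta\in\Theta$, any n and any sampler of length n, and define $U_n$ as above. For every $f\in L_1(\pi)$ there is a $\theta'\in\Theta$ with $2/3\le d\nu'/d\nu\le3/2$ such that the following hold with $\delta=|\pi'f-\pi f|$.*

*(a) Every estimator based on the given sampler errs by at least $\delta/2$ with probability at least $3/10$, under θ or under θ′.*

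*(b) Under both θ and θ′, and for every $z>0$, the error of $U_nf$ exceeds $z\delta$ with probability at most $12/\sqrt z$.*

*(c) If $\rho=\pi$, then under both θ and θ′ the recycled average of any Hastings sampler with $\alpha\ge b$ has mean absolute error at most $11\delta$.*

## 5 Discussion

**Metropolis or Barker?** By Theorem 1, Peskun's ordering reflects the choice of estimator. With efficient estimation the two rules tie. If $r\equiv1$, the Metropolis rule accepts every proposal, $I-M=2(I-P)$, and $E_nf$ has asymptotic variance B. This recovers the efficiency of the empirical estimator for unknown reversible chains, due to Greenwood and Wefelmeyer (1999). If instead $|\log r|$ is uniformly large off the diagonal, the two rules nearly coincide and the variance of $E_nf$ is close to $2B+\sigma_f^2$.

**When should one sample from π?** Let $k=1$, $\gamma>0$ and $f\in L_2(\pi)$, and take g from (3.1). By (7.1) below and the Schwarz inequality,

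$$B_*\le\big(\pi\sqrt{\Gamma Sg}\big)^2\le\pi\Gamma Sg=B.$$

Equality forces $\Gamma Sg$ to be almost surely constant. Conversely, if it is constant, then truncating, clearing and rescaling Sg shows that $B_*=B$. So calling the proposal at π-distributed points is optimal exactly when $\Gamma Sg$ is constant.

**Gibbs samplers.** Let $q_j$ be the Gibbs update $Q_j$ of component j, so that $r_j=1$. Given the other components, x and y are then independent and identically distributed. If $s\in H$ and $Rs=h$, the Hoeffding decomposition writes s as $h(x)+h(y)-Q_jh$ plus a degenerate term. Dropping that term reduces $\nu\Gamma s$ to $\langle h,(I-Q)h\rangle$, with $Q=k^{-1}\sum_jQ_j$, and preserves $\nu(\bar fs)$. Hence, for $\gamma>0$,

$$B(1)=\langle\bar f,(I-Q)^{-1}\bar f\rangle.$$

This is the deterministic sweep bound of Greenwood, McKeague and Wefelmeyer (1998). Theorem 2 gives the optimum over all sweeps, including those that depend on the history, and it applies equally to Metropolis-within-Gibbs updates satisfying (C).

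**Limits of the results.** Tempering, splitting and multiple-try schemes are samplers in our sense when they generate new states only through the $q_j$. They may evaluate any fixed function of the state, such as a log-likelihood. Methods whose validity rests on the explicit base measure or proposal density need not be regular in Θ, and can beat the bounds at the θ for which they are built. Examples are control variates obtained by integration by parts, and the importance sampling estimator of Rudolf and Sprungk (2020). We count calls and no other computation. Theorem 2(c) gives no rate for learning the weight, and Theorem 3 asserts that a good weight exists without showing how to learn it.

## 6 A Gaussian example

Let π be standard normal on $\mathbf R^d$, let $q(x,\cdot)=N(x,\ell^2I/d)$, and let $f(x)=x_1$. With $G\sim N(-\ell^2/2,\ell^2)$, the limiting acceptance rates of the Metropolis and Barker rules are

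$$a_M=E\min(1,e^G),\qquad a_B=E\frac{e^G}{1+e^G}.$$

The corresponding diffusion limits are studied by Roberts, Gelman and Gilks (1997) and by Agrawal et al. (2023).

**Proposition 2.** *Fix $\ell>0$, and let $\sigma^2$ be the asymptotic variance of $E_nf$ under the Metropolis rule. As $d\to\infty$,*

$$\frac{B_*}d\to\frac2{\ell^2a_B},\qquad\frac Bd\to\frac2{\ell^2a_B},\qquad\frac{\sigma^2}d\to\frac4{\ell^2a_M}.$$

The limiting efficiency is $a_M/(2a_B)$. At the usual scaling $\ell=2.38$, numerical integration gives $a_M\approx0.234$ and $a_B\approx0.169$, so the efficiency is about 0.69. Since $B_*/B\to1$, efficient use of the ordinary Metropolis output captures, in the limit, all that any generic sampler can gain with this proposal.

## 7 Proofs

**Proof of Lemma 1.** Under θ, the variables $\xi_i=(s-Rs)(W^i)$ are bounded martingale differences with conditional variances $\Gamma_i=\Gamma s(J^i,Z^i)$. The sampler's own choices cancel from the likelihood ratio. The log-likelihood ratio of $\theta_{ts/\sqrt n}$ to θ is therefore

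$$O(n^{-1/2})+\sum_i\log\Big(1+\frac{t\xi_i}{\sqrt n+tRs(J^i,Z^i)}\Big)=\frac t{\sqrt n}\sum_i\xi_i-\frac{t^2}{2n}\sum_i\Gamma_i+o_P(1).$$

In the first case, the martingale central limit theorem gives local asymptotic normality with information ι.

In the second case we enlarge the experiment, a device used for adaptive designs by Armstrong (2022). After call i, reveal an additional, conditionally independent normal variable with mean $t(\iota-\Gamma_i)^{1/2}/\sqrt n$ and variance 1. The sampler and the estimator ignore it. The score increments now have conditional variance exactly ι and bounded fourth moments. So the enlarged experiment is locally asymptotically normal with information ι.

By (2.3), the functional has derivative $\nu(\bar fs)$. The convolution and local asymptotic minimax theorems (van der Vaart and Wellner, 1996, Theorems 3.11.2 and 3.11.5) give the two properties of a variance bound.

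Finally, let variance bounds $V_m$ increase to V, and let χ be the characteristic function of the limit of a regular estimator. Each $\chi(t)e^{V_mt^2/2}$ is a characteristic function. Since χ does not vanish near zero, V is finite. By Lévy's continuity theorem, $\chi(t)e^{Vt^2/2}$ is a characteristic function. The minimax inequality passes to suprema directly. ∎

**Proof of Theorem 1(a).** Let $g=(I-P)^{-1}\bar f$, and recall that $RSg=Pg$. For $s\in H$,

$$\langle Sg-RSg,\ s-Rs\rangle=\langle Sg-Pg,s\rangle=\langle g-Pg,s\rangle=\nu(\bar fs).\tag{7.1}$$

Taking $s=Sg$ gives $\nu\Gamma Sg=\langle\bar f,Pg\rangle=B$. By (7.1) and the Schwarz inequality, $B(1)=B$, and B is the supremum of $\nu(\bar fs)^2/\nu\Gamma s$. For $k=1$ the directions are dense in H. Now apply Lemma 1. ∎

**Proof of Lemma 2.** Put $h=Rs$ and $\phi=s-Sh$. Both φ and $\alpha\nu$ are symmetric, so $\nu(\alpha\phi\nabla h')=0$ for all $h'\in L_2(\pi)$. Hence $E\phi(W^1)h'(X^1)=\langle R\phi,h'\rangle$, and

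$$E\phi(W^1)\phi(W^{t+1})=\langle R\phi,M^{t-1}R\phi\rangle,\qquad t\ge1.$$

For $|\lambda|<1$,

$$\sum_{t=1}^{n-1}(n-t)\lambda^{t-1}=\frac n{1-\lambda}-\frac{1-\lambda^n}{(1-\lambda)^2}\le\frac n{1-\lambda}.$$

Apply this inequality to the selfadjoint operator $\beta M$, with $0<\beta<1$. Since $R\phi=(I-P)h$ and $I-\beta M\ge\beta(I-P)$,

$$\langle R\phi,(I-\beta M)^{-1}R\phi\rangle=\sup_{h'}\big\{2\langle R\phi,h'\rangle-\langle h',(I-\beta M)h'\rangle\big\}\le\beta^{-1}\langle h,(I-P)h\rangle.$$

Let β increase to 1. By (2.2), the second moment in question is at most $n\|\phi\|^2+2n\|h-Sh\|^2$. The decomposition $s-h=\phi+(Sh-h)$ is orthogonal, so $\nu\Gamma s=\|\phi\|^2+\|h-Sh\|^2$. ∎

**Proof of Proposition 1.** The asymptotic variance of $E_nf$ is $2\langle\bar f,(I-M)^{-1}\bar f\rangle-\sigma_f^2$. Also $\langle\bar f,(I-P)^{-1}\bar f\rangle=B+\sigma_f^2$. Under the Metropolis rule, $I-P\le I-M\le2(I-P)$. This proves the claims about $E_nf$. For the last claim apply Lemma 2 to $s=Sg$, for which $s-SRs=S\bar f$. ∎

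**Proof of Lemma 3.** Let $s\in H$ be centered and put $h=Rs$, a centered function on E. By (2.2),

$$\|h\|^2=\langle s,Sh\rangle\le(1-\gamma)^{1/2}\|s\|\,\|h\|.$$

Hence $\nu\Gamma s=\|s\|^2-\|h\|^2\ge\gamma\|s\|^2$.

It follows that $\nu(u\Gamma s)^{1/2}$ is an equivalent Hilbert norm on H modulo constants. By the Riesz theorem there is an $s^*\in H$ such that $\psi=s^*-Rs^*$ satisfies

$$\nu(\bar fs)=\nu\big(u\psi(s-Rs)\big)=\nu(u\psi s),\qquad s\in H.$$

Thus $a=u\psi-\bar f$ is orthogonal to H, and so lies in the closure of the controls. Clearly $R\psi=0$. The supremum defining $B(u)$ is attained at $(\nu u)s^*$, and its value is $\nu u\cdot\nu(u\psi^2)$. ∎

**Proof of Theorem 2(a) and (b).** Part (a) is the second case of Lemma 1.

For (b), let s be a direction with $\Gamma s\le1$. Inserting multiples of s in the definition of $B(u)$ gives $B(u)\ge\nu(\bar fs)^2$. Hence $B_*\le B(u)<\infty$.

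We next show that boundedness of s is immaterial:

$$\nu(\bar fs)^2\le B_*\kappa\qquad\text{if }s\in H\text{ and }\kappa=\operatorname{ess\,sup}\Gamma s<\infty.\tag{7.2}$$

After clearing s on a null set, we may assume at every point that $Rs^2<\infty$, that $\Gamma s\le\kappa$, and that $Rs=h$ does not depend on j. Let $\tau(z)=K\sin(z/K)$. Then $|\tau'|\le1$ and $|\tau''|\le1/K$, and in particular $\Gamma\tau(s)\le\kappa$. If $k=1$, put $s_K=\tau(s)$. If $k>1$, Taylor's formula shows that $e_j=\tau(h)-R\tau(s)(j,\cdot)$ is bounded by $\kappa/(2K)$. Using (C), put

$$g_j=(I+q_j)^{-1}e_j,\qquad s_K=\tau(s)+g_j(x)+g_j(y).$$

Then $Rs_K=\tau(h)$, and $\sup|g_j|=O(1/K)$. In both cases $s_K$ is a direction. As $K\to\infty$ we have $s_K\to s$ in $L_2(\nu)$ and $\limsup\sup\Gamma s_K\le\kappa$. Now (7.2) follows from (4.1).

Fix $\varepsilon>0$. For bounded $u(j,x)\ge0$ with $\nu u=1$, and centered $s\in H$, set

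$$\Phi(u,s)=2\nu(\bar fs)-\nu\big((u+\varepsilon)\Gamma s\big).$$

By Lemma 3, Φ is negative when $\|s\|>2\|\bar f\|/(\varepsilon\gamma)$. So in maximizing over s we may restrict to a ball, which is weakly compact. The function Φ is affine in u. It is concave and continuous in s, and hence weakly upper semicontinuous. Under these conditions the minimax theorem of Fan (1953) permits the exchange of infimum and supremum. With (7.2) we obtain

$$\inf_u\sup_s\Phi=\sup_s\inf_u\Phi\le\sup_s\big\{2\nu(\bar fs)-\operatorname{ess\,sup}\Gamma s\big\}\le B_*.$$

Since $\sup_s\Phi(u,s)=B(u+\varepsilon)/(1+\varepsilon)$, the infimum over moderate weights is at most $(1+\varepsilon)B_*$. Let ε tend to zero. ∎

**Proof of Theorems 1(b) and 2(c).** One construction serves for both.

*Candidates.* Consider the pairs $(u,a)$, with $u\ge1$ and a of the form (4.3), in which u, c and d are rational-valued simple functions over fixed countable generating algebras. List them as $(u_l,a_l)$, repeating $(1,0)$ as needed so that $u_l\le l$ and $|a_l|\le l$. For Theorem 2(c), *chain l* is the weighted sampler for $u_l$. For Theorem 1(b), only $u=1$ is admitted, and every chain l is the one given Hastings sampler.

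Fix a direction s and write $\theta_n=\theta_{s/\sqrt n}$, with target $\pi_n$ and law of moves $\nu_n$. There is an $\eta>0$ such that, at θ and at $\theta_n$ for large n, the transition operators satisfy

$$\|M_l\|_0\le1-\eta/l\qquad\text{for all }l.\tag{7.3}$$

At θ this is (4.2) or the hypothesis on M. It persists at $\theta_n$ because $d\nu_n/d\nu\to1$ uniformly. Indeed, variances, second moments and the forms $\frac12E(h(X^0)\pm h(X^1))^2$ then change by factors tending to 1, uniformly in h and l.

Let $c_t$ be the stationary autocovariances of $\psi_l=(\bar f+a_l)/u_l$ along chain l under θ. Put

$$v_l=(\nu u_l)^2\Big(c_0+2\sum_{t\ge1}c_t\Big),\qquad v=\inf_lv_l.$$

We claim that $v\le B(u)$ for each admitted moderate weight u. Rescale u so that $1\le u\le K$ for an integer K, and take a and ψ from Lemma 3. Choose candidates with $1\le u_l\le K$, $u_l\to u$ in probability and $a_l\to a$ in $L_2(\nu)$. Along this sequence $\psi_l\to\psi$ and $R\psi_l\to0$ in $L_2(\nu)$. Moreover,

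$$|c_t|\le K\,\|\psi_l\|\,\|R\psi_l\|\,\|M_l\|_0^{t-1},\qquad t\ge1,$$

and $\|M_l\|_0$ stays away from 1, by (4.2) or the hypothesis on M. So $v_l\to B(u)$, which proves the claim. Consequently $v\le B$ in the setting of Theorem 1. By Theorem 2(b), $v\le B_*$ in the setting of Theorem 2.

*The procedure.* For large n put

$$N=\lfloor\log\log n\rfloor,\qquad\Lambda=\lfloor\log n\rfloor^2,\qquad m=\lfloor\sqrt n\rfloor.$$

Let $f_n$ be f clipped to $[-\Lambda,\Lambda]$. Run each chain $l\le N$ for m steps from $X^0$. From this pilot run compute $\hat v_l$ by the formula for $v_l$, with the following substitutions:

- f is replaced by $f_n$, and $\pi f_n$ by the estimate (4.4) with $a=0$;
- $\nu u_l$ is replaced by the reciprocal of the average of $1/u_l$;
- $c_t$ is replaced by the average of the lagged products for $t\le\Lambda$, and by zero for $t>\Lambda$.

Let $\hat l$ be the first minimizer of $\hat v_l$. Continue chain $\hat l$ for $n'=n-Nm$ steps. Let $T_n$ be the estimator (4.4) for $(u_{\hat l},a_{\hat l})$, computed from these steps with the unclipped f.

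*Analysis.* We work under $\theta_n$ and imagine that all N chains are continued. The path law of chain l has density at most l with respect to its stationary version. Write $\Pi_n$ for any factor bounded by a power of $\log n$.

Consider an average, over at least $m/2$ consecutive times, of a function that is bounded by $\Pi_n$ and depends on at most $\Lambda+2$ consecutive steps. By (7.3), its stationary variance is at most $\Pi_n/m$. By Chebyshev's inequality it lies within $n^{-1/8}$ of its stationary mean, except with probability $\Pi_nn^{-1/4}$. We use only $\Pi_n$ such averages, so with probability tending to one they all have this accuracy.

Let $\psi_{l,n}$ and $v_{l,n}$ be defined like $\psi_l$ and $v_l$, but for $f_n$ and $\theta_n$. The autocovariances beyond lag Λ contribute at most $\Pi_ne^{-\eta\Lambda/N}$, which tends to zero faster than any power of n. Hence

$$\max_{l\le N}|\hat v_l-v_{l,n}|\to0\quad\text{in probability.}\tag{7.4}$$

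The moment condition gives $\|f-f_n\|=O(\Lambda^{1-p/2})$, which is smaller than every negative power of N. By (7.3), clipping changes the normalized sums $\nu_n(u_l)\,n^{-1/2}\sum_i\psi(W^i)$, in $L_2$, by at most a constant times a power of N times $\|f-f_n\|$. The same holds for their asymptotic variances. So clipping is negligible, simultaneously for all $l\le N$.

For $s=0$, (7.4) now gives $\hat v_{\hat l}\to v$ in probability. The pilot makes $o(n)$ calls, each contributing Kullback–Leibler divergence $O(1/n)$. Its laws under θ and $\theta_n$ therefore merge in total variation. So $\hat v_{\hat l}\to v$ under $\theta_n$ as well, and by (7.4), $v_{\hat l,n}\to v$.

For chain l, let $e(x)$ be the conditional mean of $\psi_{l,n}(W^i)$ given $X^{i-1}=x$. Put $h=\sum_{t=0}^{\Lambda-1}M_l^te$. Since $e+M_lh=h+M_l^\Lambda e$, the variables

$$D_{l,i}=\psi_{l,n}(W^i)+h(X^i)-h(X^{i-1})-M_l^\Lambda e(X^{i-1})$$

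are martingale differences, bounded by $\Pi_n$. The h terms telescope, and the last term has $L_2$ norm at most $\Pi_ne^{-\eta\Lambda/N}$. Uniformly in $l\le N$, it follows that

$$\sum_i\psi_{l,n}(W^i)=\sum_iD_{l,i}+o_P(n^{1/4}),\qquad(\nu_nu_l)^2ED_{l,i}^2=v_{l,n}+o(1),$$

where the expectation is the stationary one. Apply the Chebyshev bound to the averages of $1/u_l$ and of $D_{l,i}^2$ over the last n′ steps. This gives

$$\sqrt{n'}\,(T_n-\pi_nf)=\frac{\nu_nu_{\hat l}}{\sqrt{n'}}\sum_iD_{\hat l,i}+o_P(1),\qquad\frac{(\nu_nu_{\hat l})^2}{n'}\sum_iD_{\hat l,i}^2\to v\quad\text{in probability.}$$

The index $\hat l$ is determined before these steps, and the normalized increments tend to zero uniformly. The martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2) yields the limit $N(0,v)$.

Since s was arbitrary, $T_n$ is regular with this limit. Part (a) of the respective theorem gives $v\ge B$ or $v\ge B_*$, so equality holds. ∎

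**Proof of Lemma 4.** Let ε be the sign of $\sum_i\phi(W^i)$. Each $W^i$ has law ν. So the linear functional

$$\psi\mapsto E\Big[\varepsilon\,\frac1n\sum_i\psi(W^i)\Big]$$

has norm at most 1 on the symmetric functions in $L_1(\nu)$. It therefore equals $\nu(\psi s)$ for a symmetric s with $|s|\le1$. The choice $\psi=\phi$ gives the stated identity. For $\psi=s-SRs$ we have $\nu(\psi s)=\nu\Gamma s$. The Schwarz inequality and Lemma 2 then give $\nu\Gamma s\le(2\nu\Gamma s/n)^{1/2}$. ∎

**Proof of Theorem 3.** We have $u\ge1$ and $\pi u\le2$. Let

$$\mathcal K=\{s\text{ symmetric}:\ |s|\le1,\ \pi(u\Gamma s)\le4/n\}.$$

This set is convex, and it is closed in $L_2(\nu)$ by Fatou's lemma. Hence it is weakly compact. Its members are uniformly bounded, so $\nu(\bar fs)$ is weakly continuous on it even for $f\in L_1(\pi)$. Let s be a maximizer and $\omega\ge0$ the maximum. Clear s on a π-null set that carries the singular part of ρ. Put $\theta'=\theta_{s/5}$. Then

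$$\frac{d\nu'}{d\nu}=\frac{5+s}{5+\nu s}\in\Big[\frac23,\frac32\Big],\qquad\delta=\frac\omega{5+\nu s}\ge\frac\omega6.$$

*(a)* The likelihood ratio of one call is $\lambda=(5+s)/(5+Rs)$. Its Kullback–Leibler divergence is

$$R(-\log\lambda)\le R\frac{(\lambda-1)^2}\lambda\le\frac{\Gamma s}{16}.$$

In the same way, $X^0$ contributes at most $1/16$. By the chain rule, the divergence between the two laws of the record is at most $(1+n\rho\Gamma s)/16\le5/16$. By Pinsker's inequality, their total variation distance is less than $2/5$. The two error probabilities in (a) therefore sum to at least $3/5$.

*(b)* The weighted sampler is Barker's sampler for the target $u\pi/\pi u$, with Hastings ratio $r(x,y)u(y)/u(x)$. Write $E^u$ for expectation under its stationary version. The error of $U_nf$ is $A/D$, where

$$A=\frac1n\sum_i\frac{S\bar f}{Su}(W^i),\qquad D=\frac1n\sum_i\frac1{Su}(W^i).$$

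Apply Lemma 4 to the stationary version. It gives a symmetric $\tilde s$ with $|\tilde s|\le1$ and $\pi(u\Gamma\tilde s)\le2\pi(u)/n$, such that

$$\Delta:=\pi(u)\,E^u|A|=\nu\Big(u\,\frac{S\bar f}{Su}\,\tilde s\Big)=\nu(\bar f\tilde s).$$

Under θ we have $\tilde s\in\mathcal K$, so $\Delta\le\omega\le6\delta$.

Repeat the argument under θ′, marking its quantities with primes. Now $\pi'u\le3$, and the new $\tilde s$ satisfies

$$\pi(u\Gamma\tilde s)\le\nu\big(u(\tilde s-R'\tilde s)^2\big)\le\tfrac32\,\pi'(u\Gamma'\tilde s)\le9/n.$$

Writing conditional variances with an independent copy shows that

$$\sqrt{\Gamma((5+s)\tilde s)}\le6\sqrt{\Gamma\tilde s}+\sqrt{\Gamma s}.$$

The right side has $L_2(u\pi)$ norm at most $20/\sqrt n$. Hence $(5+s)\tilde s/10\in\mathcal K$, and

$$\Delta'=\nu'\big((\bar f-\delta)\tilde s\big)\le\frac{10\,\omega}{5+\nu s}+\delta=11\delta.$$

The rest of the argument is the same under both parameters, and we drop the primes. The chain started from π has density $\pi(u)/u(X^0)\le\pi(u)\le3$ with respect to the stationary chain. So $E|A|\le\Delta\le11\delta$.

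It remains to control D. Put $\zeta_i=1/Su(W^i)$. For $t>0$ let F be the event that $\zeta_1+\dots+\zeta_m<mt$ for some $m\le n$. It contains $\{D<t\}$. The maximal ergodic inequality, applied to $t-\zeta_i$, gives $E^u\zeta_11_F\le t$.

Under Barker's rule, the law of $X^1$ given $(X^0,Y^1)$ is symmetric in this pair. So the conditional probability of F is symmetric too. Under $\nu^u$, the conditional expectation of $1/u$ given the symmetric σ-field is $1/Su$. Therefore

$$\Pr(D<t)\le\pi(u)\,E^u\frac{1_F}{u(X^0)}=\pi(u)\,E^u\zeta_11_F\le3t.$$

If $\delta=0$, then $A=0$ almost surely. Otherwise Markov's inequality gives

$$\Pr(|A/D|>z\delta)\le3t+\frac{11}{tz}.$$

The minimum over t is $2\sqrt{33/z}<12/\sqrt z$.

*(c)* Here $u=2$ and $D=1/2$, so Δ is the mean absolute error of the recycled average. The bound $\Delta\le11\delta$ used the chain only through Lemma 4, which holds for every $\alpha\ge b$. ∎

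**Proof of Proposition 2.** Write $y=x+\ell\xi/\sqrt d$ with ξ standard normal. Then

$$\log r=-\ell\,x\cdot\xi/\sqrt d-\ell^2|\xi|^2/(2d).$$

Let α be either of the two rules, with limiting acceptance rate a. By rotation invariance, the mean displacement from x is parallel to x. Hence

$$d\,(I-M)f(x)=x_1c_d(x),\qquad c_d(x)=-\ell\,\frac{\sqrt d}{|x|}\,E\Big[\alpha\,\frac{x\cdot\xi}{|x|}\Big].$$

Since $|x|^2/d\to1$ in π-probability, $c_d$ converges in probability to a constant c. Also $|x_1c_d|\le\ell\sqrt d\,|x_1|/|x|$, which has bounded fourth moments. Thus $\|d(I-M)f-cf\|\to0$, and

$$c=\lim\frac d2\,\nu\big(\alpha(\nabla f)^2\big)=\frac{\ell^2a}2.$$

For fixed ℓ, the spectral gap of this Metropolis chain is at least a positive constant times $1/d$ (Andrieu et al., 2024, Theorem 1). The gap of Barker's chain is at least half as large. It follows that $\langle f,(I-M)^{-1}f\rangle/d\to1/c$. This gives the limits of $B/d$ and $\sigma^2/d$.

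Since $B_*\le B$, it remains to bound $B_*$ from below. Fix $K>0$ and $0<\varepsilon<1/2$. Let τ clip to $[-K,K]$. Let χ be Lipschitz, with values in $[0,1]$, with $\chi(1)=1$, and with support in $[1-\varepsilon,1+\varepsilon]$. Put

$$h(x)=\tau(x_1)\,\chi(|x|^2/d),\qquad s=Sh.$$

Then $\Gamma s\le R(b^2(\nabla h)^2)$. We bound this uniformly in x.

Suppose first that $\big||x|^2/d-1\big|>2\varepsilon$. Then $h(x)=0$, and $h(y)\ne0$ requires $|y-x|$ to be at least of order $\sqrt d$. This has probability $O(d^{-2})$.

For the remaining x, the increment of $\chi(|x|^2/d)$ has mean square $O(d^{-2})$. So has the increment of $\tau(x_1)$ if $|x_1|>K+1$. If $|x_1|\le K+1$ and $|x|^2/d\to\kappa$, then $\log r$ converges in law to $G_\kappa\sim N(-\ell^2/2,\kappa\ell^2)$ and is asymptotically independent of $\xi_1$. Therefore

$$\limsup_d\ d\,\sup\Gamma s\le\ell^2\sup_{|\kappa-1|\le2\varepsilon}E\Big(\frac{e^{G_\kappa}}{1+e^{G_\kappa}}\Big)^2.$$

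By symmetry of $b\nu$ we have $\nu(b^2)=\nu(b)/2$. So the right side tends to $\ell^2a_B/2$ as $\varepsilon\to0$. Finally, $\nu(fs)=\langle Pf,h\rangle\to E\xi_1\tau(\xi_1)$, which tends to 1 as $K\to\infty$. By (4.1), $\liminf B_*/d\ge2/(\ell^2a_B)$. ∎
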